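# The Square Root of the Handicap Is Optimal for Nonlinear $P_*(\kappa)$ Complementarity Problems with a Smooth Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteration bounds of interior-point methods for $P_*(\kappa)$ complementarity problems grow polynomially with the handicap $\kappa$. We determine how much of this growth is unavoidable for algorithms that use local information. We consider nonlinear $P_*(\kappa)$ problems with a bounded central path, whose graph $s=F(x)$ is described by a regular system of equations with bounded derivatives. The task is to reduce the complementarity gap by a fixed factor from a central starting point. Up to factors polynomial in the dimension and in these bounds, $\sqrt{1+\kappa}\,\log(2+\kappa)$ oracle calls suffice. For no $\alpha<1/2$ do $(1+\kappa)^\alpha$ iterations suffice, even for randomized algorithms that make superpolynomially many parallel calls per iteration. The lower bound concerns this nonlinear class and leaves the linear problem open.

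**Keywords:** complementarity problem, $P_*(\kappa)$ mapping, handicap, interior-point method, large update, oracle complexity.

**AMS Subject Classification:** 90C33, 90C51, 90C60

## 1. Introduction

Kojima, Megiddo, Noma and Yoshise [11] showed that Interior Point Methods (IPMs) remain effective beyond monotone problems. Their class $P_*(\kappa)$ measures the failure of monotonicity by one number $\kappa\ge0$, whose least possible value is called the handicap. In this paper we consider the problem

$$s=F(x),\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{CP}$$

where $F:R^n\to R^n$ is a $P_*(\kappa)$ mapping. For affine $F$ it is the Linear Complementarity Problem (LCP).

For LCPs, the classical cost of reducing the gap $x^Ts$ by a constant factor is $O((1+\kappa)\sqrt n)$ iterations [14]. Large-update methods based on kernel functions come within logarithmic factors of this [12]. Jansen et al. [10] and Peng et al. [17] treated nonlinear mappings under smoothness conditions.

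Amini and Peyghami [2] set out to obtain for $P_*(\kappa)$ LCPs the same complexity as for linear optimization, and their final bound does not display $\kappa$. Their search directions, however, can be longer than in the monotone case by a factor $\sqrt{1+2\kappa}$, and their default step size is divided by $1+2\kappa$ (Lemma 4.2 and formula (4.10) there). The bound must therefore be read for fixed $\kappa$. This raises the question whether the two losses belong to the method or to the problem.

Recently Ma, Végh and Vladu [13] obtained the bound $O(n^{9/8}\sqrt{1+\kappa})$ for LCPs, the first with sublinear dependence on $\kappa$. They point out that a logarithmic dependence would solve all sufficient LCPs in polynomial time.

The aim of this paper is to show that, for nonlinear problems with a smooth graph, the square root belongs to the problem. We study a class $\mathcal C(n,\kappa,L)$, in which $L$ bounds the central path and the derivatives of a system of equations defining the graph of $F$. An algorithm receives complete local information at the points it queries. It must approximately carry out one large update, which divides the gap by 100. We prove two results.

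* For every $\delta>0$ and all large $\kappa$ there are $n,L\le\kappa^\delta$ for which every randomized algorithm needs $\kappa^{1/2-\delta}$ iterations. This holds even if each iteration makes $\exp(\kappa^{c})$ parallel queries, for some $c=c(\delta)>0$ (Theorem 5.2).
* A path-following method needs $O\big(\sqrt n\,L^3\sqrt{1+\kappa}\,\log(L(2+\kappa))\big)$ queries (Theorem 5.3).

Thus the exponent of the handicap in the oracle complexity of this class is exactly $1/2$. No kernel function, step size rule, rescaling or higher-order correction can lower it, and neither can leaving the central path.

Three limits should be noted. An affine map is revealed by one query, so we prove no lower bound for LCPs alone. Our smoothness condition is imposed on the graph and differs from those of [10, 17]; the hard maps $F$ themselves have very large derivatives. Finally, the upper bound counts queries, and its arithmetic cost is still at least linear in $\kappa$.

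Known lower bounds for IPMs, such as [1], concern methods that stay near a central path. Hardness results for arbitrary algorithms exist for Brouwer fixed points [9] and, recently, for Tarski fixed points [3] and unique sink orientations [7]. They do not involve the handicap.

Our proof uses several earlier ideas. The nested registers follow Bennett's pebbling scheme [4], as used in [5, 6]. The random vectors revealed one after another follow Nemirovski [16]. The graded scaling goes back to Fisher and Fuller [8], and the support count in Lemma 4.1 is a standard uncertainty principle (compare [18]). The upper bound is in the spirit of higher-order IPMs [15]. The new ingredients are a low-dimensional system whose query complexity almost equals its condition number, and a conversion of it into an explicit $P_*(\kappa)$ mapping with $\kappa$ about the square of that number.

The paper is organized as follows. Section 2 gives the problem class and the algorithm. Section 3 constructs the hard system and bounds its growth. Section 4 turns it into a complementarity problem. Section 5 proves the complexity bounds.

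We use the following notation. The all-one vector is $e$, and $xs$ is the componentwise product. The symbol $\|\cdot\|$ denotes the 2-norm and the induced norms of linear and multilinear maps. We write $t^\pm=\max\{\pm t,0\}$. The vectors $u_{>j}$ and $u_{<j}$ consist of the components of $u$ after and before position $j$. The prefix $\Delta$ denotes the difference of a quantity between two points.

## 2. Preliminary

**Definition 2.1.** A map $F:R^n\to R^n$ is a $P_*(\kappa)$ mapping if, for every two points,

$$\Delta x^T\Delta F+4\kappa\sum_{i}(\Delta x_i\,\Delta F_i)^+\ge0 .$$

**Definition 2.2.** A $C^\infty$ map $\phi$ has *type* $R\ge1$ if $\|\phi^{(j)}\|\le R^j(j!)^2$ everywhere, for all $j\ge1$.

This is the Gevrey condition of order two. It allows cutoff functions, such as the normalized integral of $\exp(-1/t-1/(1-t))$ on $(0,1)$.

**Lemma 2.3.** *Let $\phi,\psi$ have types $R,R'$. Then $\phi+\psi$ and $(\phi,\psi)$ have type $R+R'$, and so does the product if both maps are bounded by $1$. For $c\ge1$, $c\phi$ has type $cR$. The composition $\phi\circ\psi$ has type $2RR'$.*

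**Proof:** Sums, pairs and multiples are immediate, and products follow from Leibniz's rule. Faà di Bruno's formula bounds $\|(\phi\circ\psi)^{(j)}\|$ by

$$(RR')^j\sum (k!\,j_1!\cdots j_k!)^2,$$

where the sum runs over partitions of a $j$-element set, with block sizes $j_1,\dots,j_k$. Each number $k!\,j_1!\cdots j_k!$ is at most $j!$, and these numbers sum to $2^{j-1}j!$. ■

For $\mu>0$, a *$\mu$-center* is a positive solution $(x,s)$ of $s=F(x)$, $xs=\mu e$.

**Definition 2.4.** The class $\mathcal C(n,\kappa,L)$ consists of the pairs of $C^\infty$ maps $F:R^n\to R^n$ and $H:R^{2n}\to R^n$ with the following properties.

(a) $F$ is a $P_*(\kappa)$ mapping and $F(e)=e$.

(b) $H(x,s)=0$ if and only if $s=F(x)$. The map $H$ has type $L$, and at every point $H'$ has a right inverse of norm at most $1$.

(c) All components of every $\mu$-center with $1/100\le\mu\le1$ are at most $L$.

If $F$ itself has type $R$, then (b) holds with $H=s-F(x)$ and $L=R+1$. For any affine map $F(x)=Mx+q$, it holds with $L=1$ and $H=(I+MM^T)^{-1/2}(s-Mx-q)$.

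A *query* at $(x,s)\in R^{2n}$ returns the germs of $F$ at $x$ and of $H$ at $(x,s)$, and in particular all their derivatives. An algorithm works in *iterations*. In each one it submits a batch of queries that depends on the earlier answers and on its random choices. All other computation is free.

The starting point $(e,e)$ is the $1$-center and has gap $n$. An output is *acceptable* if it lies within distance $1/10$ of a pair $(x,F(x))\ge0$ with $x^TF(x)\le n/100$.

The next result contains the estimate of [2, Lemma 4.2]. Let $J$ be the Jacobian of $(x,s)\mapsto(H(x,s),xs)$, and put

$$\Gamma=201L^2\sqrt{1+2\kappa}.$$

**Proposition 2.5.** *Let $(F,H)\in\mathcal C(n,\kappa,L)$. At every $\mu$-center with $1/100\le\mu\le1$ we have $\|J^{-1}\|\le\Gamma$. On this interval there is a smooth path $\zeta(\mu)$ of $\mu$-centers with $\zeta(1)=(e,e)$ and $\|\zeta'(\mu)\|\le\Gamma\sqrt n$.*

**Proof:** Let $Jh=r=(r^1,r^2)$. Choose $h^0$ with $H'h^0=r^1$ and $\|h^0\|\le\|r^1\|$. The kernel of $H'$ is the tangent space of the graph, so $h-h^0=(h_x,h_s)$ with $h_s=F'(x)h_x$.

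Put $d_x=sh_x$ and $d_s=xh_s$, so that $d_xd_s=\mu h_xh_s$. Passing to the limit in Definition 2.1 gives

$$d_x^Td_s\ge-4\kappa\sum_i(d_xd_s)_i^+\ge-\kappa\|d_x+d_s\|^2 .$$

Hence $\|d_x\|^2+\|d_s\|^2\le(1+2\kappa)\|d_x+d_s\|^2$. Moreover,

$$\|d_x+d_s\|\le\|r^2\|+\sqrt2L\|r^1\|\le2L\|r\| .$$

By (c), all components of $(x,s)$ lie in $[1/(100L),L]$. Thus $\|h\|\le\Gamma\|r\|$. The implicit function theorem and compactness of this box give the path, and $J\zeta'=(0,e)$ gives its speed. ■

For an integer $p\ge1$, define $L_p$, $\eta$ and $\tau$ by

$$L_p=(p+1)L,\qquad \eta=\frac1{100\,\Gamma L_p^2},\qquad (3L_p\tau)^{p+1}=(3L_p\eta)^2. \tag{2.1}$$

Since $3L_p\eta<1$, we have $\tau\ge\eta$.

**Algorithm 1. Path Following with Taylor Models**

> **Input:** an order $p\ge1$ and the bounds $\kappa$, $L$.
>
> Set $\zeta:=(e,e)$ and $\mu:=1$. **While** $\mu>1/100$ **do**:
>
> 1. Query $\zeta$, and let $\hat H$ be the Taylor polynomial of $H$ of degree $p$ at $\zeta$.
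> 2. Repeat $\lfloor\tau/\eta\rfloor$ times: set $\mu:=\max\{1/100,\ \mu-\eta/(\Gamma\sqrt n)\}$, and update $\zeta$ by one full Newton step for $\hat H(x,s)=0$, $xs=\mu e$.
>
> **Output:** $\zeta$.

**Remark 2.6.** The lower bound of Section 5 also holds for every larger class, for instance when only finitely many derivatives of $H$ are bounded. It cannot hold for analytic maps, since one germ determines such a map.

## 3. The hard system and its growth behavior

Fix an integer $m\ge2$, and let $b\ge2$ be an integer. From now on, $C$ denotes constants that depend only on $m$. We construct a map $f:R^D\to R^D$, where $D=m(b^2+1)+1$.

The variables form $m$ levels, each with $b$ registers that must be filled with secret labels. A label becomes visible only when the level below has filled all its registers. The level below must then start again with new labels. Each level multiplies the work by $b$ and the sensitivity by only $Cb$.

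**Variables and labels.** Level $k\in\{1,\dots,m\}$ has a *pointer* $t_k\in R$ and *registers* $y_{k,0},\dots,y_{k,b-1}\in R^b$. With one more pointer $t_{m+1}$, we order the variables as

$$u=(t_1,\,y_{1,b-1},\dots,y_{1,0},\ t_2,\,y_{2,b-1},\dots,y_{2,0},\ \dots,\ y_{m,0},\ t_{m+1}).$$

For $r\in R^D$, let $r_{[k]}$ be its part up to and including the position of $t_k$.

Let $[t]\in\{0,\dots,b\}$ be the integer nearest to $t$, reduced modulo $b+1$, with ties rounded down. The *context* of level $k$ is $c_k=([t_m],\dots,[t_{k+1}])$, so $c_m$ is empty. A *word* of level $k$ is an element of $\{0,\dots,b\}^{m-k}\times\{0,\dots,b-1\}$. Each word $\pi$ has a *label* $\xi(\pi)\in\{\pm b^{-1/2}\}^b$, which is a unit vector. We write $\xi^*$ for the label of the one-letter word $(b-1)$, and put

$$q_{k,i}=1-\|y_{k,i}-\xi(c_k,i)\|^2 .$$

**Cutoffs.** Fix the following functions from $R$ to $[0,1]$, all of type $C$.

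* $\sigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
* $\beta_1,\dots,\beta_m$ have period one. They equal $1$ within distance $1/5$ of the integers and $0$ at distance at least $2/5$. Moreover, $\beta_j(t)>0$ implies $\beta_{j+1}(t)=1$.
* $\gamma_k(t)$ equals $1$ for $t\le\rho_{k+1}^2$ and $0$ for $t\ge\rho_k^2$, where $1/5=\rho_1>\dots>\rho_{m+1}=1/10$.

**The system.** For each level $k$ define

$$a_k=\prod_{l=k+1}^{m+1}\beta_{l-k}(t_l)\ \prod_{l=k+1}^{m}\ \prod_{0\le j<[t_l]}\sigma\big(4m(q_{l,j}-\tfrac12)+l-k\big), \tag{3.1}$$

$$W_{k,i}=\sigma(ba_k-i)\prod_{0\le j<i}\sigma\big(4b(q_{k,j}-\tfrac12)-i\big), \tag{3.2}$$

$$T_k=\sum_{i=0}^{b-1}W_{k,i}\,\sigma(4q_{k,i}-1),\qquad G_k(r)=\gamma_k\big(\|r_{[k]}\|^2\big). \tag{3.3}$$

Here $a_k$ activates the level, $W_{k,i}$ enables a register, and $T_k$ counts the filled registers. The gate $G_k$ is open when the residuals below are small.

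Define $g(u,r)\in R^D$ by giving it the value

* $T_k$ in the position of $t_k$, for $k\le m$;
* $G_k(r)\,W_{k,i}\,\xi(c_k,i)$ in the position of $y_{k,i}$;
* $0$ in the position of $t_{m+1}$.

By construction,

$$g_j(u,r)\ \text{ depends only on } u_{>j}\text{ and } r_{<j}. \tag{3.4}$$

Hence the equation

$$f(u)=u-g(u,f(u)) \tag{3.5}$$

determines $f(u)$ uniquely, one component after another. At $u^0=(0,\dots,0,\tfrac12)$ all $a_k$ vanish, so $f(u^0)=u^0$.

We use two facts repeatedly. First, each factor $\sigma(\cdot)$ that explicitly contains some $q_{l,j}$ in (3.1)–(3.3) vanishes when $q_{l,j}\le1/4$. Second, $\sigma(t)>0$ implies $\sigma(t')=1$ for $t'\ge t+1$, so

$$W_{k,i}>0\ \Longrightarrow\ W_{k,j}=1\ \text{ and }\ q_{k,j}>\tfrac12\quad\text{for all } j<i. \tag{3.6}$$

**Lemma 3.1.** *There is a number $B=Cb^3\ge1$, independent of the labels, such that $g$ has type $B$ and $\|g\|\le B$. The map $f$ has type $Cb^6$.*

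**Proof:** If some $t_l$ with $l>k$ is at distance $1/2$ from the integers, then $a_k$ and all $W_{k,i}$ vanish nearby. Elsewhere, the rounded pointers in the formulas of level $k$ are locally constant. So $g$ is smooth.

A cutoff applied to a squared norm is locally constant unless that norm is at most $1$. Where it is at most $1$, the squared norm satisfies the bounds of type $2$. The estimates of Lemma 2.3 are pointwise, so they apply.

Thus $a_k$, a product of at most $Cb$ factors of type $C$, has type $Cb$. It follows that $W_{k,i}$ has type $Cb^2$. Also, $G_k$ has type $C$. The map $g$ is a sum of at most $Cb$ terms, each bounded by $1$ and of type $Cb^2$. This proves the first claim.

Let $\bar f(u)=u-g(u,0)$, which corresponds to all gates being equal to $1$. We show by induction on $k$ that $G_k(f(u))=G_k(\bar f(u))$. Both sides vanish unless $\|r_{[k]}\|<\rho_k$ for $r=f(u)$ or for $r=\bar f(u)$. In that case $G_j(r)=1$ for all $j<k$. By induction, $G_j(f(u))=1$ for these $j$. Hence $f(u)_{[k]}=\bar f(u)_{[k]}$, and the two sides agree.

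Therefore $f(u)=u-g(u,\bar f(u))$, which has type $Cb^6$. ■

The next lemma controls the growth of perturbations from one level to the next.

**Lemma 3.2.** *There is a number $K=Cb^{m+1}$, independent of the labels, such that for every fixed $r$ the map $U(u)=u-g(u,r)$ is bijective and satisfies $\|\Delta u\|\le K\|\Delta U\|$.*

**Proof:** By (3.4), $U$ is unit triangular, hence a diffeomorphism. It suffices to bound $\|\dot u\|$ when $\|U'(u)\dot u\|\le1$. Dots denote derivatives in the direction $\dot u$. Put

$$M_k=|\dot t_{m+1}|+\sum_{l=k+1}^m\Big(|\dot t_l|+\sum_j\|\dot y_{l,j}\|\Big).$$

Then $M_m\le1$, and (3.1) gives $|\dot a_k|\le CM_k$.

Let $i$ be the largest index with $W_{k,i}>0$, or $i=0$ if there is none. By (3.6), both $W_{k,j}$ and the $j$-th term of $T_k$ equal $1$ for $j<i$ and $0$ for $j>i$. These are their extreme values, so their derivatives vanish. In particular, $\|\dot y_{k,j}\|\le1$ for $j\ne i$. Differentiating (3.2) and (3.3) now gives

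$$|\dot W_{k,i}|\le C(bM_k+b^2),\qquad \|\dot y_{k,i}\|\le1+|\dot W_{k,i}|,$$

$$|\dot t_k|\le1+|\dot W_{k,i}|+C\|\dot y_{k,i}\| .$$

So $M_{k-1}\le C(bM_k+b^2)$, and $\|\dot u\|\le M_0\le Cb^{m+1}$. ■

In the following lemma the gates are evaluated at $r=f(u)$.

**Lemma 3.3.**

*(i) If $\|f(u)\|\le1/10$, then $\|y_{m,b-1}-\xi^*\|\le1/10$.*

*(ii) If $k\ge2$, $G_kW_{k,i}>0$ and $q_{k,i}\le1/4$, then $c_{k-1}=(c_k,i)$ and $q_{k-1,b-1}\ge3/4$.*

**Proof:** Suppose that $a_l=G_l=1$ and that each register block of $f(u)$ at level $l$ has norm at most $1/2$. We claim that these blocks are $y_{l,j}-\xi(c_l,j)$. Indeed, if this holds for all $j'<j$, then $q_{l,j'}\ge3/4$ for these $j'$. So $W_{l,j}=1$, and the claim holds for $j$.

In (i), the last component of $f(u)$ gives $|t_{m+1}|\le1/10$. Thus $a_m=G_m=1$, and the claim applies with $l=m$.

In (ii), all $W_{k,j}$ with $j>i$ vanish, and (3.6) gives $T_k=i$. Since $G_k>0$, we have $\|f(u)_{[k]}\|<\rho_k\le1/5$. Therefore $G_{k-1}=1$ and $|t_k-i|<1/5$. Hence $c_{k-1}=(c_k,i)$ and $\beta_1(t_k)=1$.

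The other factors of $a_{k-1}$ with $l=k$ equal $1$ by (3.6). Those with $l>k$ equal $1$ because the corresponding factors of $a_k$ are positive. So $a_{k-1}=1$, and the claim applies with $l=k-1$. ■

## 4. A $P_*(\kappa)$ problem for the hard system

The map $f$ need not be a $P_*(\kappa)$ mapping for any $\kappa$. We repair this by linear changes of its argument and its value, based on the following lemma.

**Lemma 4.1.** *There are an orthogonal matrix $V\in R^{D\times D}$ with last column $e/\sqrt D$ and a number $c_V\in(0,1]$ such that*

$$c_V\|h\|\,\|h'\|\le\|hh'\|_1+\|(Vh)(Vh')\|_1\qquad\text{for all } h,h'\in R^D .$$

**Proof:** For $1\le k<D$, let $\theta_k\in(k,k+1)$ be a zero of $\sum_{i=1}^D1/(i-\theta)$. The vectors $(1/(i-\theta_k))_{i=1}^D$ are orthogonal to $e$, and partial fractions show that they are mutually orthogonal. Normalize them and $e$ to obtain the columns of $V$.

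A nontrivial combination of $j$ columns consists of values of a nonzero rational function whose numerator has degree at most $j-1$. It therefore has at most $j-1$ zero entries. So for $h\ne0$, the vector $(h,Vh)\in R^{2D}$ has at least $D+1$ nonzero entries.

Any two such supports intersect. Hence the right-hand side is positive for unit vectors $h,h'$, and compactness completes the proof. ■

We fix the following parameters, none of which depends on the labels:

$$\lambda=\frac{12BD}{c_V},\qquad \Lambda=\mathrm{diag}(\lambda^{D-1},\dots,\lambda,1),\qquad A=V\Lambda,\qquad \omega=\frac1{100BD}.$$

Let $n=3D$, and split $x=(z,w,v)$ and $s=(s^1,s^2,s^3)$ into blocks of length $D$. With $u=u^0+2A^T(z-e)$, define $F=(F^1,F^2,F^3)$ by

$$F^1=2\sqrt D\,A\big(f(u)+\omega(v-e)\big),\qquad F^2=w-(u-u^0),\qquad F^3=v. \tag{4.1}$$

Since $f(u^0)=u^0$, we have $F(e)=e$. The first block encodes the equation $f(u)=0$. The other two will make the graph smooth, however large $\lambda$ is. The handicap does not depend on $\lambda$ or $c_V$ either.

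**Lemma 4.2.** *$F$ is a $P_*\big((1+K^2)/4\big)$ mapping. For fixed $v$, the map $z\mapsto F^1$ is a $P_*(1/4)$ mapping.*

**Proof:** Take two points, with corresponding vectors $u$ and $u'=u+\Delta u$. Put $r=f(u)$, $r'=f(u')$ and

$$\varphi=\Delta f+\omega\Delta v,\qquad d=\Delta u-\big(g(u',r)-g(u,r)\big),\qquad \nu=2B\omega\|\Delta v\| .$$

Lemma 3.2 gives $\|\Delta u\|\le K\|d\|$. By (3.5), $d-\Delta f=g(u',r')-g(u',r)$. So (3.4) and Lemma 3.1 allow us to write

$$d_j=\Delta u_j+\alpha_j=\varphi_j+\alpha'_j+\nu_j,$$

where $|\alpha_j|\le B\|\Delta u_{>j}\|$, $|\alpha'_j|\le B\|\varphi_{<j}\|$ and $|\nu_j|\le\nu$. Consequently,

$$(\Delta u_j+\alpha_j)(\varphi_j+\alpha_j')=d_j(d_j-\nu_j)\ge\tfrac12(d_j^2-\nu^2). \tag{4.2}$$

Let $h=\Lambda^{-1}\Delta u$, $h'=\Lambda\varphi$ and $X=\|h\|\|h'\|$. With $\lambda_j=\lambda^{D-j}$ we have

$$|\Delta u_j|\le\lambda_j\|h\|,\quad |\alpha_j|\le\frac B\lambda\lambda_j\|h\|,\quad |\varphi_j|\le\frac{\|h'\|}{\lambda_j},\quad |\alpha_j'|\le\frac B\lambda\frac{\|h'\|}{\lambda_j}.$$

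The three cross terms in (4.2) thus total at most $3BX/\lambda$ in absolute value. Since $h_jh'_j=\Delta u_j\varphi_j$,

$$h_jh'_j\ge\tfrac12(d_j^2-\nu^2)-\frac{c_VX}{4D}. \tag{4.3}$$

Put $S=\sum_i\big((Vh)_i(Vh')_i\big)^+$ and $Z=\sum_j(h_jh'_j)^-$. The entries of $hh'$ and of $(Vh)(Vh')$ have the same sum, so Lemma 4.1 reads $c_VX\le2S+2Z$. By (4.3), $2Z\le D\nu^2+c_VX/2$. Therefore

$$c_VX/4\le S+D\nu^2/2 .$$

Summing (4.3) and using this bound yields

$$h^Th'+S+D\nu^2\ge\tfrac12\|d\|^2 . \tag{4.4}$$

As $h^Th'\le S$, we also obtain

$$\|\Delta u\|^2\le4K^2(S+D\nu^2). \tag{4.5}$$

By (4.1), $\Delta z\,\Delta F^1=\sqrt D\,(Vh)(Vh')$. If $\Delta v=0$, then $\nu=0$, and (4.4) gives the second assertion.

In general, $\Delta w^T\Delta F^2=\Delta w^T(\Delta w-\Delta u)\ge-\|\Delta u\|^2/4$. So (4.4) and (4.5) give

$$\Delta x^T\Delta F\ge-(\sqrt D+K^2)(S+D\nu^2).$$

On the other hand, $\nu=\|\Delta v\|/(50D)$, so

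$$\sum_i(\Delta x_i\Delta F_i)^+\ge\sqrt D\,S+\|\Delta v\|^2\ge\sqrt D\,(S+D\nu^2).$$

These two inequalities prove the first assertion. ■

Next we show that a small gap forces a small value of $f$.

**Lemma 4.3.** *If $x\ge0$, $s=F(x)\ge0$ and $\|v\|^2\le D$, then*

$$e^Ts^1\le4z^Ts^1,\qquad \|f(u)\|\le\frac{8\,z^Ts^1}{3D}+\frac1{50}.$$

**Proof:** Let $r^*=-\omega(v-e)$, so that $\|r^*\|\le1/50$. By Lemma 3.2 there is $u^*$ with $u^*-g(u^*,r^*)=r^*$. By (3.5), $f(u^*)=r^*$.

We have $\|u^*-u^0\|\le2B$, and the last component of $u^*-u^0$ is at most $0.52$ in absolute value. Hence $z^*=e+\frac12V\Lambda^{-1}(u^*-u^0)$ satisfies

$$\|z^*-e\|\le\tfrac12(0.52+2B/\lambda)\le\tfrac12 .$$

So $z^*\ge e/2$, and $F^1$ vanishes at $(z^*,v)$. The second assertion of Lemma 4.2 gives

$$\tfrac12e^Ts^1\le(z^*)^Ts^1\le z^Ts^1+\sum_i\big((z_i-z_i^*)s_i^1\big)^+\le2z^Ts^1 .$$

Finally, $f(u)-r^*=\Lambda^{-1}V^Ts^1/(2\sqrt D)$. Its last component is $e^Ts^1/(2D)$. The others have norm at most $e^Ts^1/(2\sqrt D\lambda)\le e^Ts^1/(6D)$. Thus $\|f(u)-r^*\|\le2e^Ts^1/(3D)$, and the lemma follows. ■

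To describe the graph, put $\tilde u=u^0+w-s^2$ and $H=\frac3\omega(H^1,H^2,H^3)$, where

$$H^1=z-e-\tfrac12A^{-T}(w-s^2),\qquad H^2=\frac{A^{-1}s^1}{2\sqrt D}-f(\tilde u)-\omega(v-e),\qquad H^3=s^3-v. \tag{4.6}$$

**Corollary 4.4.** *There is a number $L=Cb^{11}$ such that $(F,H)\in\mathcal C(3D,\kappa,L)$ for all labels and all $\kappa\ge(1+K^2)/4$. At every acceptable point, the register $y_{m,b-1}$ of $\tilde u$ is within distance $1/2$ of $\xi^*$.*

**Proof:** Condition (a) follows from Lemma 4.2.

The equation $H^1=0$ is equivalent to $s^2=F^2$, and also to $\tilde u=u$. So $H=0$ describes the graph of $F$. Since $\|A^{-1}\|\le1$ and $3/\omega\le Cb^5$, Lemma 3.1 shows that $H$ has type $Cb^{11}$.

Given $r=(r^1,r^2,r^3)$, the displacement

$$\Delta z=\tfrac13\omega r^1,\qquad \Delta v=-\tfrac13r^2,\qquad \Delta s^3=\tfrac13(\omega r^3-r^2)$$

changes $H$ by $r$ and has norm at most $\|r\|$. This proves (b).

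At a $\mu$-center with $\mu\le1$ we have $v=s^3=\sqrt\mu\,e$ and $z^Ts^1\le D$. Lemma 4.3 gives $e^Ts^1\le4D$ and $\|f(u)\|\le3$. By (3.5), $\|u-u^0\|\le5B$, and hence $\|z-e\|\le5B/2$. Also $w-s^2=u-u^0$ and $\min\{w_i,s_i^2\}\le1$. So all components are at most $4D+6B$, which proves (c).

Finally, consider a pair $(x,F(x))\ge0$ with gap at most $3D/100$. Both $\|v\|^2$ and $z^Ts^1$ are at most this gap, so Lemma 4.3 gives $\|f(u)\|\le1/10$. By Lemma 3.3(i), its register $y_{m,b-1}$ is within $1/10$ of $\xi^*$. Moving the pair by at most $1/10$ changes $\tilde u$ by at most $\sqrt2/10$. ■

## 5. Flow of Information and Complexity

### 5.1 What one iteration can reveal

We rank the words in the order in which their labels can be learned. A word containing the letter $b$ has rank $0$. For any other word $(i_m,\dots,i_k)$, put $i_l=b-1$ for $l<k$ and define

$$\operatorname{rank}(i_m,\dots,i_k)=1+\sum_{l=2}^mi_l\,b^{\,l-2}.$$

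The word with label $\xi^*$ has rank $b^{m-1}$.

For $N\ge1$, let $\Omega_N$ be the open set of all $u$ such that $\|y_{k,i}-\xi(\pi)\|^2>3/4$ for every register and every word $\pi$ of rank at least $N$. Define $g_N$ and $f_N$ like $g$ and $f$, but replace both $\xi(c_k,i)$ and $q_{k,i}$ by zero whenever $(c_k,i)$ has rank greater than $N$. Thus $f_N$ depends only on labels of rank at most $N$.

**Lemma 5.1.** *We have $f=f_N$ on $\Omega_N$.*

**Proof:** Let $u\in\Omega_N$. Every factor that explicitly contains a replaced $q_{k,i}$ vanishes both before and after the replacement. So $a_k$, $W_{k,i}$ and $T_k$ are unchanged.

It suffices to show that $G_k(f(u))W_{k,i}=0$ whenever $(c_k,i)$ has rank $N'>N$. Then $f(u)$ also solves the recursion that defines $f_N(u)$. Suppose that such a product is positive.

If $k\ge2$, then $q_{k,i}<1/4$, and Lemma 3.3(ii) shows that $y_{k-1,b-1}$ is within $1/2$ of the label of $(c_k,i,b-1)$. This word also has rank $N'$, which contradicts $u\in\Omega_N$.

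If $k=1$, write $c_1=(i_m,\dots,i_2)$. Since $N'>1$, there is a smallest $l\ge2$ with $i_l>0$. The word $(i_m,\dots,i_{l+1},i_l-1)$ has rank $N'-1\ge N$, so $q_{l,i_l-1}<1/4$. The corresponding factor in (3.1) gives $a_1=0$, which contradicts $W_{1,i}>0$. ■

### 5.2 Iteration complexity

**Theorem 5.2.** *For every $\delta>0$ there are $c>0$ and $\kappa_0$ such that the following holds. For every $\kappa\ge\kappa_0$ there are $n,L\le\kappa^\delta$ for which every randomized algorithm with at most $\kappa^{1/2-\delta}$ iterations, and at most $\exp(\kappa^c)$ queries per iteration, fails to return an acceptable point with probability greater than $1/2$ on some member of $\mathcal C(n,\kappa,L)$.*

**Proof:** Choose $m\ge2$ with $11/(2m+3)<\delta$. Put $b=\lfloor\kappa^{1/(2m+3)}\rfloor$ and $c=1/(2m+4)$, and take $n=3D$ and $L$ from Corollary 4.4. For large $\kappa$,

$$\frac{1+K^2}4\le\kappa,\qquad n,L\le\kappa^\delta,\qquad \kappa^{1/2-\delta}<b^{m-1},\qquad \kappa^c\le\frac b{16}.$$

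Draw all labels independently and uniformly. By Corollary 4.4, every outcome gives a member of $\mathcal C(n,\kappa,L)$.

For a fixed $y\in R^b$, the inequality $\|y-\xi\|^2\le3/4$ implies $y\ne0$ and $2y^T\xi\ge\|y\|^2+1/4\ge\|y\|$. Hoeffding's inequality therefore gives

$$\Pr\big(\|y-\xi\|^2\le3/4\big)\le\exp(-b/8). \tag{5.1}$$

By (4.1) and (4.6), the answer to a query is determined by the germs of $f$ at two points, $u$ and $\tilde u$. Consider a modified run in which iteration $N$ is answered with $f_N$ in place of $f$. If the answers become inconsistent with the class, let the algorithm stop with output zero.

In the modified run, the points used in iteration $N$ depend only on the algorithm's random choices and on labels of rank less than $N$. There are $mb$ registers and at most $m(b+1)^m$ words. So by (5.1), each such point lies outside $\Omega_N$ with probability at most $m^2b(b+1)^m\exp(-b/8)$. If no such event occurs, then by Lemma 5.1 and the openness of $\Omega_N$, the modified run equals the true run.

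There are fewer than $b^{m-1}$ iterations, so the output of the modified run is independent of $\xi^*$. By Corollary 4.4 and (5.1), it is acceptable with probability at most $\exp(-b/8)$. Hence the true run succeeds with probability at most

$$2m^2b^{m}(b+1)^m\exp(-b/16)+\exp(-b/8).$$

This is less than $1/2$ for large $\kappa$. By averaging, the same holds for some fixed choice of labels. ■

We now prove the matching upper bound.

**Theorem 5.3.** *On every member of $\mathcal C(n,\kappa,L)$, Algorithm 1 returns an acceptable point after at most*

$$1+6\sqrt n\,\Gamma L_p\,(34\,\Gamma L_p)^{2/(p+1)}$$

*queries. For $p=1$ this is $O(\sqrt n\,L^6(1+\kappa))$. For $p=\lceil\log(\Gamma L)\rceil$ it is*

$$O\Big(\sqrt n\,L^3\sqrt{1+\kappa}\,\log\big(L(2+\kappa)\big)\Big).$$

**Proof:** We show that $\|\zeta-\zeta(\mu)\|\le\eta$ after each Newton step. This holds at the start. By Proposition 2.5, each update of $\mu$ moves the center by at most $\eta$. So before a Newton step, $\zeta$ is within $2\eta$ of the new center, and within $\tau+2\eta\le3\tau$ of the last query point.

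Taylor's theorem, the inequality $(p+1)!\le(p+1)^p$ and (2.1) give

$$\|\hat H(\zeta)-H(\zeta)\|\le(3L_p\tau)^{p+1}=9L_p^2\eta^2,$$

$$\|\hat H'(\zeta)-H'(\zeta)\|\le L_p(3L_p\tau)^p\le3L_p^2\eta .$$

The second derivative of $(H,xs)$ has norm at most $4L^2+1\le2L_p^2$. Let $J$ be evaluated at $\zeta(\mu)$, and let $\hat J$ be the matrix of the Newton step. Then $\|\hat J-J\|\le7L_p^2\eta$, so $\|\hat J^{-1}\|\le2\Gamma$.

The residual used in the step is $J(\zeta-\zeta(\mu))+E$, where $\|E\|\le13L_p^2\eta^2$. The new error is therefore

$$\big\|\hat J^{-1}\big((\hat J-J)(\zeta-\zeta(\mu))-E\big)\big\|\le54\,\Gamma L_p^2\eta^2\le\eta .$$

So the output is within $\eta<1/10$ of $\zeta(1/100)$, and it is acceptable.

Each pass of the while loop except the last decreases $\mu$ by at least $\tau/(2\Gamma\sqrt n)$. Hence there are at most $1+2\Gamma\sqrt n/\tau$ queries, and (2.1) gives the stated bounds. ■

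**Remark 5.4.** The hard problems can be solved by the classical method without access to $H$. The equations $H^1=H^3=0$ are affine, so Newton steps preserve them. On their solution set, $H^2$ is a fixed nonsingular matrix times $s^1-F^1(x)$. Hence, on these problems, Algorithm 1 with $p=1$ is the ordinary small-update Newton method for $s=F(x)$, $xs=\mu e$, and it takes $\kappa^{1+O(\delta)}$ steps.

**Corollary 5.5.** *The infimum of the exponents $\alpha$ for which $\mathrm{poly}(n,L)(1+\kappa)^\alpha$ queries suffice to find an acceptable point on all classes $\mathcal C(n,\kappa,L)$ is $1/2$. This holds both for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

**Proof:** Theorem 5.3 gives every $\alpha>1/2$. Suppose that $O((nL)^{k}(1+\kappa)^\alpha)$ queries suffice for some $k\ge0$ and $\alpha<1/2$. Choose $\delta>0$ with $\alpha+2k\delta<1/2-\delta$. For large $\kappa$ this contradicts Theorem 5.2. ■
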